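# Ask for No False Match: A Theory of Indecisions for One-to-One Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier passes some observations to a human reviewer in order to reach an error rate below the Bayes error. We ask how many such indecisions are needed when the labels obey a one-to-one constraint, as in record linkage and planted matching. There are $n$ observations in distinct classes among $K$. Given the labels, the comparisons between observations and classes are independent, with law $P$ for true pairs and $Q$ for false pairs.

For $K=n$ and arbitrary $P\ll Q$, we show that the odds against a true pair, given all other comparisons, are located by the largest root of $t=n(\int dP\wedge t\,dQ)^2$, up to logarithmic factors in this equation and a floor of $1/n$. Under a large deviation condition, we obtain the exact exponent of the optimal indecision mass on both sides of an all-or-nothing transition. We also give a polynomial-time procedure that needs no labeled data and controls the probability of even one false match in finite samples, provided the false pairs have independent valid $p$-values. With likelihood-ratio $p$-values it attains the optimal exponents for error-free classification. For a Gaussian mixture with $K=n$ orthogonal centers of norm $\mu$, the threshold for classifying almost every observation with no error is $\mu^2=(2+\sqrt2)\log n$. It lies strictly between the known thresholds $2\log n$ and $4\log n$ for almost exact and exact recovery.

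## 1 Introduction

We consider the problem of classifying a batch of observations at a prescribed level of reliability when no two observations share a class. For a single observation, Ndaoud, Radchenko and Rava (2024) characterized the rule that meets an error target with the fewest indecisions. They also found a phase transition in the two-component Gaussian mixture. At the level of exponents, a vanishing indecision mass reduces the error to the fourth power of the Bayes error, while any stricter target leaves almost everything undecided.

One of the oldest large-scale uses of indecisions falls outside this theory. In record linkage, each record of one file must be assigned to a record of another, and doubtful cases go to clerical review. Fellegi and Sunter (1969) found the rule that minimizes the probability of review under two error constraints. Their theorem concerns one pair of records at a time, and its conditions fail once a record can be used only once (Sadinle, 2017). One can still threshold the posterior probabilities. However, these are ratios of permanents, and this description does not say how much review is needed.

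The constraint changes the answer. Suppose that $X_i=\mu e_{Y_i}+\xi_i$ for $i=1,\dots,n$, where $e_1,\dots,e_n$ are orthonormal, the noise is standard Gaussian, and the labels form a uniform permutation. Table 1 shows what is possible as $n\to\infty$.

| $\mu^2/\log n$ | Without indecisions (known) | With indecisions and no error (this paper) |
|---|---|---|
| below $2$ | a non-vanishing fraction of errors | only $o(n)$ decisions |
| between $2$ and $2+\sqrt2$ | $o(n)$ errors, but not zero | only $o(n)$ decisions |
| between $2+\sqrt2$ and $4$ | $o(n)$ errors, but not zero | $n-o(n)$ decisions |
| above $4$ | no error | $n$ decisions |

*Table 1: The Gaussian mixture with one observation in each of $n$ classes.*

In the second row almost every label can be guessed correctly, yet almost none can be released without review. In the third row almost all can be released. A rule that links every pair above a common likelihood-ratio cutoff misses this regime, because its cutoff must exceed the largest of about $n^2$ false comparisons.

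This leads to our main question: when the labels are one-to-one, how many indecisions does a given level of reliability require, and can this number be reached from the data alone?

Sections 1.1–1.3 set up the problem and discuss earlier work. Section 2 bounds the posterior odds and the selective error for general distributions. Section 3 treats error-free classification and gives a calibration algorithm. Section 4 derives the phase transitions, and Section 5 contains two extensions. All proofs are in the appendix.

### 1.1 Problem Formulation

Let $1\le n\le K$, and let $u=K-n$ be the number of unused classes. The label vector $Y$ is a uniformly random injection from $[n]$ to $[K]$. We call $(i,j)$ a *true pair* if $Y_i=j$ and a *false pair* otherwise. We observe an array $W=(W_{ij})$ of comparisons. Given $Y$, its entries are independent, with law $P$ on true pairs and $Q$ on false pairs. We assume $P\ll Q$ and write $L=dP/dQ$ and $L_{ij}=L(W_{ij})$.

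For $K=n$ this is the planted matching model. It describes the Gaussian mixture above exactly, with $W_{ij}=\langle X_i,e_j\rangle$. In record linkage, independence of the comparisons is a standard working assumption (Jaro, 1989; Sadinle, 2017), and our results rely on it.

A *classifier* is a possibly randomized function $\hat Y(W)\in\{0,1,\dots,K\}^n$, where $0$ is an indecision. Its indecision mass, error mass and miss rate are
$$
\gamma=\frac1n\sum_i\mathbf P(\hat Y_i=0),\qquad \mathrm{err}=\frac1n\sum_i\mathbf P(\hat Y_i\notin\{0,Y_i\}),\qquad \mathrm{miss}=\gamma+\mathrm{err}.
$$
The selective risk is $\mathrm{err}/(1-\gamma)$. The optimal indecision mass for a target $\delta$ is
$$
\gamma^*(\delta)=\inf\{\gamma(\hat Y):\ \mathrm{err}(\hat Y)\le\delta\,(1-\gamma(\hat Y))\}.
$$
We also study a guarantee for the whole batch. A sequence of classifiers is *error-free* if the probability that it makes any wrong decision tends to zero.

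### 1.2 Related Literature

#### 1.2.1 Classification with Reject and Record Linkage

The trade-off between errors and rejections goes back to Chow (1970), and its effect on error exponents to Forney (1968). Recent work on class-conditional constraints includes Ndaoud et al. (2024), the minimax analysis of Kalan, Deng and Hamidi (2026), and the finite-sample calibration of Rava and Gang (2026). These papers classify observations separately and use labeled data.

In record linkage, Jaro (1989) solves an assignment problem before applying the Fellegi–Sunter cutoffs, and McVeigh and Murray (2017) use a penalized assignment. Sadinle (2017) derives Bayes estimates of a matching with a reject option and evaluates them numerically. We know of no earlier characterization of the amount of review that the one-to-one model requires.

#### 1.2.2 Planted Matching

Moharrami, Moore and Xu (2021) analyze maximum likelihood with exponential weights. Ding, Wu, Xu and Yang (2023) find the threshold for almost exact recovery in sparse and rescaled dense models, and note that their criterion does not hold for all $P$ and $Q$. For Gaussian weights, Dai, Cullina and Kiyavash (2023) obtain the almost exact and exact recovery thresholds and the exponent of the number of errors between them. Wee, Yang, Fan and Mao (2026) study the posterior below the almost exact threshold, and Fan, Wee and Yang (2026) study local approximations of the posterior in a geometric model. These works do not treat the trade-off between errors and indecisions. Partial matchings without errors have been studied for graph alignment by Cullina, Kiyavash, Mittal and Poor (2019).

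### 1.3 Comparison to Existing Approaches

Several of our tools are classical.

- Removing one edge and studying the rest of the graph is the cavity idea, developed for the assignment problem by Aldous (2001).
- Wästlund (2012) leaves vertices unmatched at a price.
- Kohli and Torr (2008) measure confidence by a change in an optimal value.
- Ding et al. (2023) bound errors by first moments with square-root likelihood weights.
- Dai, Cullina and Kiyavash (2019) prove a converse for matching by mutual information.
- Shaffer (1986) improves the Bonferroni correction by using logical relations among hypotheses.

Indecisions require more than a count of errors, because what matters is the size of the very small posterior error of a pair that looks correct. We bound it from above by summing over alternating paths, both when the pair is true and when it is false. We bound it from below by applying the entropy argument to many independent subproblems built from weak true pairs. The two bounds lead to nearly the same equation.

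### 1.4 Our contributions

We first give non-asymptotic bounds on the posterior odds for all $n$, $K$ and $P\ll Q$ (Theorem 1). For $K=n$ they reduce to a scalar equation, up to logarithmic factors (Corollary 1). They yield an assignment rule and a lower bound for all classifiers (Theorem 2).

We then turn to error-free classification. Algorithm 1 controls the probability of any wrong decision whenever the false pairs have independent valid $p$-values, with no assumption on the true pairs (Theorem 4). For $K=n$ and arbitrary $P\ll Q$, the same scalar equation bounds the fraction of observations that any error-free classifier can decide. With likelihood-ratio $p$-values, Algorithm 1 reaches this bound up to logarithmic factors in the equation and the cutoff (Theorem 6).

Under a large deviation condition, the upper and lower bounds have the same exponents (Theorem 7). For the Gaussian mixture we obtain the threshold in Table 1 and the shape of the transition: at $\mu=\sqrt{(2+\sqrt2)\log n}+x$, the largest error-free fraction tends to $\Phi(2x)$ (Theorem 8).

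### 1.5 Notation

We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $\log_+x=0\vee\log x$. The standard normal distribution function is $\Phi$. The symbols $\mathbf P$ and $\mathbf E$ refer to the whole model, while $P$, $Q$, $E_P$ and $E_Q$ refer to one comparison. In asymptotic statements $n\to\infty$, and $K,P,Q$ may depend on $n$.

Observations and classes are the rows and columns of a complete bipartite graph. Matchings may be partial. A maximum-weight matching is always taken to contain only edges of positive weight.

## 2 General One-to-One Classification

### 2.1 The Posterior Odds

Let $W^{-ij}$ be the array without the entry $(i,j)$. Define
$$
O_{ij}=\frac{\mathbf P(Y_i\ne j\mid W^{-ij})}{\mathbf P(Y_i=j\mid W^{-ij})},
\qquad\text{so that}\qquad
\mathbf P(Y_i=j\mid W)=\frac{L_{ij}}{L_{ij}+O_{ij}}. \tag{1}
$$
Each pair thus faces a binary test of $P$ against $Q$, with prior odds supplied by the rest of the array. Put $O=O_{1Y_1}$. By symmetry its law does not depend on $Y$, and it is independent of $W_{1Y_1}$.

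For $t>0$ let
$$
b(t)=E_P\Big[1\wedge\frac tL\Big]=\int dP\wedge t\,dQ,\qquad
B(t)=E_P\Big[1\wedge\sqrt{t/L}\Big],\qquad
F(x)=x(u+nx).
$$
Up to normalization, $b(t)$ is the Bayes risk of the binary test at odds $t$. Note that $P(L\le t)\le b(t)\le B(t)$ and $b(t)\le t$.

The function $F$ has a simple interpretation. If the odds are about $t$, then about $nb(t)$ observations and $u+nb(t)$ classes remain in doubt. A false pair is credible only if both of its ends are in doubt. There are about $nF(b(t))$ such pairs against $n$ true ones, which suggests the equation $t=F(b(t))$.

**Theorem 1.** *Let $t>0$ and $C_0=16e^{16}$.*

*(i) If $t\ge1/n$ and $F(B(t))\le t/2$, then $\mathbf E\sqrt O\le\sqrt{30F(B(t))}$.*

*(ii) If $r\ge1$ is an integer and $F(b(t))\ge C_0rt$, then*
$$
\mathbf P\Big(O\le\frac{F(b(t))}{C_0r^3}\Big)\le4e^{-r}.
$$

For $K=n$, both conditions can be expressed through $b$ alone. With $\sup\emptyset=0$, define
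$$
T_-=\sup\{t>0:\ nb(t)^2\ge t\log^{12}n\},\qquad
T_+=\frac1n\vee\sup\Big\{t>0:\ nb(t)^2\ge\frac t{\log^{12}n}\Big\}.
$$

**Corollary 1.** *If $K=n$, then $\mathbf P(T_-\le O\le T_+)\to1$ for every sequence of laws $P\ll Q$.*

The two endpoints can be far apart, for instance when $nb(t)^2/t$ stays near one over a long range. Under the condition of Section 4.1 their ratio is $n^{o(1)}$.

### 2.2 Fixed Error Rate

Given weights $\omega_{ij}\ge0$, let $\mathrm{Val}$ denote the largest weight of a matching, and put
$$
H_{ij}=\mathrm{Val}(\text{graph without the edge }ij)-\mathrm{Val}(\text{graph without row }i\text{ and column }j). \tag{2}
$$
This is the value that row $i$ and column $j$ have to the rest of the graph. It is nonnegative and does not depend on $\omega_{ij}$. If $\omega_{ij}>H_{ij}$, then every maximum-weight matching contains $(i,j)$. If $\omega_{ij}<H_{ij}$, then none does.

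For $\lambda\ge t$, take $\omega_{ij}=\frac12\log_+(L_{ij}/t)$ and define
$$
\hat Y_i^{t,\lambda}=j\quad\text{if }L_{ij}>\lambda e^{2H_{ij}},\qquad
\hat Y_i^{t,\lambda}=0\quad\text{if there is no such }j.
$$
The selected pairs satisfy $\omega_{ij}>H_{ij}$. Hence they form a matching, and they can be found by solving $n+1$ assignment problems.

**Theorem 2.** *(i) If $\lambda\ge t\ge1/n$ and $F(B(t))\le t/2$, then $\hat Y^{t,\lambda}$ satisfies*
$$
\mathrm{miss}\le5B(\lambda),\qquad
1-\mathrm{miss}\ge\tfrac12P(L>100\lambda),\qquad
\mathrm{err}\le\frac{3t}\lambda\big(B(\lambda)\wedge P(L>\lambda)\big).
$$

*(ii) If $r\ge1$ is an integer and $F(b(t))\ge C_0r^3t$, then for every classifier and every $\lambda>0$,*
$$
\mathrm{miss}+\frac\lambda t\,\mathrm{err}\ge(1-4e^{-r})\,b(\lambda).
$$

## 3 Error-Free Classification: Connection with Multiple Testing

We now ask that all decisions be correct simultaneously. This is family-wise error control for the $nK$ hypotheses "$Y_i\ne j$".

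### 3.1 A Limit for All Classifiers

Errors in a matching occur together, along alternating cycles and paths. A large expected number of errors therefore does not by itself rule out an error-free classifier, and a separate bound is needed.

**Theorem 3.** *Let $n\ge2$, $t>0$ and $r=\lceil2\log n\rceil$. Every classifier satisfies*
$$
\mathbf P\Big(\text{no wrong decision and }\sum_{i:\hat Y_i\ne0}\Big(1\wedge\frac t{L_{iY_i}}\Big)\ge1\Big)\le\frac{4C_0r^3t}{F(b(t))}+\frac{10}n.
$$

In particular, suppose that $t\log^3n=o(F(b(t)))$ and $\lambda\ge t$. Then, with probability tending to one, an error-free classifier satisfies
$$
\#\{i:\ \hat Y_i\ne0,\ L_{iY_i}\le\lambda\}<\lambda/t. \tag{3}
$$

### 3.2 Calibration

The rule of Section 2.2 uses $P$ and a suitable $t$. Algorithm 1 uses only a $p$-value for each pair. It raises a working threshold as long as the unmatched part of the problem is small enough. At each step it applies a weighted Bonferroni correction for the size of that part.

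> **Algorithm 1: One-to-One Classification with Indecisions**
>
> **Input:** $p$-values $(p_{ij})$ with $K\ge2$, and a level $\alpha\in(0,1)$.
> **Output:** $\hat Y\in\{0,\dots,K\}^n$.
>
> 1. Set $\ell=8\log K$, $\kappa=\alpha/(100\ell^2)$ and $k=0$.
> 2. Set $q_k=2^kK^{-4}$ and $\omega_{ij}=\log_+\big(q_k/(p_{ij}\vee K^{-4})\big)$. Compute a maximum-weight matching $\hat M_k$.
> 3. Set $\hat S_k=n-|\hat M_k|+\sum_{(i,j)\in\hat M_k}e^{-\omega_{ij}}$. If $q_k(u+1+\hat S_k)>\kappa$, go to step 5.
> 4. With $H_{ij}$ as in (2), declare every pair for which
> $$p_{ij}\,e^{H_{ij}}\le\frac{\alpha}{48\,\ell\,\hat S_k(u+\hat S_k)}.$$
> Increase $k$ by one and return to step 2.
> 5. Set $\hat Y_i=j$ if $(i,j)$ is the only declared pair in row $i$, and $\hat Y_i=0$ otherwise.

The algorithm stops after $O(\log K)$ steps and runs in polynomial time. Its validity does not require the model of Section 1.1.

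**Theorem 4.** *Let $Y$ be any injection. Suppose that, given $Y$ and the $p$-values of the true pairs, the $p$-values of the false pairs are independent and satisfy $\mathbf P(p_{ij}\le x)\le x$ for all $x\in[0,1]$. Then Algorithm 1 declares a false pair with probability at most $\alpha$.*

To study power, we return to the model and use the *likelihood-ratio $p$-values*, given by $Q(L\ge x)$ at $x=L_{ij}$. From now on Algorithm 1 is run with these $p$-values and with $\alpha=1/\log K$. By Theorem 4 it is then error-free.

**Theorem 5.** *Suppose that $t=t_n\ge1/n$ and $F(B(t))=o(t/\log^8K)$. For large $n$ there are nonnegative variables $V_i$, with $\mathbf EV_i\le5$ and $V_i$ independent of $W_{iY_i}$, such that with probability tending to one Algorithm 1 correctly classifies every $i$ satisfying*
$$
p_{iY_i}V_i\le\frac1{nt\log^5K}.
$$

The multiplicity of the testing problem has thus dropped from $nK$ to about $nt$. Together with Theorem 3, this gives our main general result.

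**Theorem 6.** *Let $K=n$, and let $P\ll Q$ be any sequence of laws. Algorithm 1 is error-free, and the fraction of observations it decides is at least*
$$
P\big(L>nT_+\log^6n\big)-o_{\mathbf P}(1).
$$
*The fraction decided by any error-free classifier is at most*
$$
P\big(L>nT_-/\log n\big)+o_{\mathbf P}(1).
$$

**Remark 1.** We have not optimized the constants or the powers of the logarithm. They make Algorithm 1 conservative at moderate sizes, and our optimality claims for it are asymptotic.

## 4 Phase Transitions

### 4.1 Explicit indecisions under a large deviation condition

We use the following condition.

**(LD)** We have $u+1=n^{\nu+o(1)}$ for some $\nu\ge0$. There are an open interval $\mathcal J$, a strictly convex differentiable function $I:\mathcal J\to[0,\infty)$, and points $y_0<D$ in $\mathcal J$ with $I'(y_0)=-1/2$ and $I(D)=0$, such that for $y\in\mathcal J$,
$$
P(L\le n^y)=n^{-I(y)+o(1)}\ \text{ if }y<D,\qquad
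P(L>n^y)=n^{-I(y)+o(1)}\ \text{ if }y>D.
$$

By Cramér's theorem, the condition on $L$ holds for the usual linkage model with $\lceil\theta\log n\rceil$ i.i.d. comparison fields. Here $\theta>0$ is fixed, and the two laws of a field are fixed, distinct and have the same finite support.

The function
$$
h(y)=\big(y+2I(y)-1\big)\wedge\big(y+I(y)-\nu\big)
$$
is strictly increasing on $[y_0,D]$. We work in the regime
$$
h(y_0)<0<h(D)\quad\text{and}\quad I(\tau)<1,\qquad\text{where }\tau\in(y_0,D)\text{ solves }h(\tau)=0. \tag{4}
$$
For $K=n$, condition (4) is equivalent to $y_0+2I(y_0)<1<D$, and $\tau$ solves $\tau+2I(\tau)=1$.

**Theorem 7.** *Assume (LD) and (4), and let $\delta=n^{-a}$ with $a>0$.*

*(i) If $a<I(\tau)$, then $\gamma^*(\delta)=0$ for large $n$.*

*(ii) If $I(\tau)<a<D-\tau$, then $\gamma^*(\delta)=n^{-I(y)+o(1)}$, where $y\in(\tau,D)$ solves $y+I(y)=\tau+a$.*

*(iii) If $a>D-\tau$ and $\tau+a\in\mathcal J$, then $1-\gamma^*(\delta)=n^{-I(\tau+a)+o(1)}$.*

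*For error-free classification, let $y_1>\tau$ denote the solution in $\mathcal J$ of $y+I(y)=1+\tau$, when there is one.*

*(iv) If $D>1+\tau$, then Algorithm 1 makes at most $n^{1-I(y_1)+o_{\mathbf P}(1)}$ indecisions, and every error-free classifier makes at least $n^{1-I(y_1)-o_{\mathbf P}(1)}$.*

*(v) If $D<1+\tau$, then every error-free classifier makes $o_{\mathbf P}(n)$ decisions. If moreover $y_1$ exists and $I(y_1)<1$, then it makes at most $n^{1-I(y_1)+o_{\mathbf P}(1)}$ decisions, and Algorithm 1 makes at least $n^{1-I(y_1)-o_{\mathbf P}(1)}$.*

The Bayes error is therefore $n^{-I(\tau)+o(1)}$. A vanishing indecision mass improves the exponent from $I(\tau)$ to $D-\tau$, and no further.

### 4.2 The Gaussian Mixture Model

Let $P=N(\mu,1)$, $Q=N(0,1)$ and $K=n$.

**Theorem 8.** *In parts (i) and (ii), let $\mu^2=2D\log n$ with $1<D<2$, and put $\tau=\sqrt{D(2-D)}$.*

*(i) For $\delta=n^{-a}$,*
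$$
\gamma^*(\delta)=
\begin{cases}
n^{-(\sqrt D-\sqrt{\tau+a})^2+o(1)}&\text{if }(1-\tau)/2<a<D-\tau,\\[2pt]
1-n^{-(\tau+a-D)^2/(4D)+o(1)}&\text{if }a>D-\tau.
\end{cases}
$$

*(ii) Let $m=(\sqrt D-\sqrt{1+\tau})^2$. In the sense of Theorem 7(iv) and (v), $n^{1-m+o(1)}$ is the smallest number of indecisions of an error-free classifier if $2D>2+\sqrt2$, and its largest number of decisions if $2D<2+\sqrt2$. Algorithm 1 attains both.*

*(iii) Let $\mu=\sqrt{(2+\sqrt2)\log n}+x$ with $x$ fixed. Algorithm 1 decides a fraction $\Phi(2x)+o_{\mathbf P}(1)$ of the observations, and every error-free classifier decides a fraction at most $\Phi(2x)+o_{\mathbf P}(1)$.*

The Bayes exponent $(1-\tau)/2$ agrees with Dai et al. (2023). A vanishing indecision mass multiplies it by $4D/(D-\tau)$, which always exceeds the factor four of the two-component mixture. For example, at $\mu^2=3.2\log n$ the Bayes error is $n^{-0.1+o(1)}$, and a vanishing indecision mass reduces it to $n^{-0.8+o(1)}$.

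## 5 Extensions

### 5.1 Adaptation under a Monotone Likelihood Ratio

Suppose that the comparisons are real and that $dP/dQ$ is strictly increasing. The likelihood-ratio $p$-value is then $Q([W_{ij},\infty))$, which does not involve $P$. Algorithm 1 therefore has the guarantees of Theorems 5–8 knowing only $Q$. In the Gaussian mixture it uses $p_{ij}=1-\Phi(W_{ij})$ and does not need $\mu$.

### 5.2 Unused Classes

The Gaussian threshold is unchanged by a large number of unused classes.

**Corollary 2.** *Let $P=N(\mu,1)$ and $Q=N(0,1)$, with $\mu^2=2D\log n$ and $K-n+1=n^{\nu+o(1)}$. Put*
$$
2D^*=(2+\sqrt2)\vee\big(1+\nu+\sqrt{\nu^2+2\nu}\big).
$$
*If $D>D^*$, then Algorithm 1 makes $o_{\mathbf P}(n)$ indecisions. If $0<D<D^*$, then every error-free classifier makes $o_{\mathbf P}(n)$ decisions.*

The threshold for $\mu^2$ remains $(2+\sqrt2)\log n$ up to $\nu=(2+\sqrt2)/4\approx0.85$. For $K=2n$ it is $(2+\sqrt3)\log n$.

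## References

Aldous, D. (2001). The $\zeta(2)$ limit in the random assignment problem. *Random Structures & Algorithms* 18.

Chow, C. K. (1970). On optimum recognition error and reject tradeoff. *IEEE Trans. Inform. Theory* 16.

Cullina, D., N. Kiyavash, P. Mittal and H. V. Poor (2019). Partial recovery of Erdős–Rényi graph alignment via $k$-core alignment. *Proc. ACM Meas. Anal. Comput. Syst.* 3.

Dai, O. E., D. Cullina and N. Kiyavash (2019). Database alignment with Gaussian features. *AISTATS*.

Dai, O. E., D. Cullina and N. Kiyavash (2023). Gaussian database alignment and Gaussian planted matching. arXiv:2307.02459.

Ding, J., Y. Wu, J. Xu and D. Yang (2023). The planted matching problem: sharp threshold and infinite-order phase transition. *Probab. Theory Related Fields* 187.

Fan, Z., T. L. H. Wee and K. Y. Yang (2026). Bayesian inference of planted matchings: local posterior approximation and infinite-volume limit. arXiv:2603.08542.

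Fellegi, I. P. and A. B. Sunter (1969). A theory for record linkage. *J. Amer. Statist. Assoc.* 64.

Forney, G. D. (1968). Exponential error bounds for erasure, list, and decision feedback schemes. *IEEE Trans. Inform. Theory* 14.

Jaro, M. A. (1989). Advances in record-linkage methodology as applied to matching the 1985 census of Tampa, Florida. *J. Amer. Statist. Assoc.* 84.

Kalan, M. M., Y. Deng and S. Hamidi (2026). Classification with abstention under class-conditional error constraints. arXiv:2609.22632.

Kohli, P. and P. H. S. Torr (2008). Measuring uncertainty in graph cut solutions. *Comput. Vis. Image Underst.* 112.

McVeigh, B. S. and J. S. Murray (2017). Practical Bayesian inference for record linkage. arXiv:1710.10558.

Moharrami, M., C. Moore and J. Xu (2021). The planted matching problem: phase transitions and exact results. *Ann. Appl. Probab.* 31.

Ndaoud, M., P. Radchenko and B. Rava (2024). Ask for more than Bayes optimal: a theory of indecisions for selective hypothesis testing. arXiv:2412.12807.

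Rava, B. and B. Gang (2026). Neyman–Pearson classification with indecisions: simultaneous control of selective Type I and Type II errors. arXiv:2610.04233.

Sadinle, M. (2017). Bayesian estimation of bipartite matchings for record linkage. *J. Amer. Statist. Assoc.* 112.

Shaffer, J. P. (1986). Modified sequentially rejective multiple test procedures. *J. Amer. Statist. Assoc.* 81.

Wästlund, J. (2012). Replica symmetry of the minimum matching. *Ann. of Math.* 175.

Wee, T. L. H., K. Y. Yang, Z. Fan and C. Mao (2026). Geometric planted matchings in high dimensions: the power of multiple views. arXiv:2607.09026.

## Appendix A: Main Proofs

Conditioning on $W^{-ij}$ shows that, for every nonnegative function $g$ of $W^{-ij}$,
$$
\mathbf E[O_{ij}\,g;\ Y_i=j]\le\mathbf E[g;\ Y_i\ne j], \tag{A.1}
$$
with equality if $g$ vanishes on $\{O_{ij}=\infty\}$. We begin with three lemmas.

**Lemma 1.** *Fix $Y$, and let the weights $\omega_{ij}\ge0$ be independent. Put $x_{ij}=e^{-\omega_{ij}}$ on true pairs and $x_{ij}=e^{\omega_{ij}}\mathbf 1\{\omega_{ij}>0\}$ on false pairs. Suppose that $\mathbf Ex_{ij}\le A\le1$ on false pairs. Let $s_i=\mathbf Ex_{iY_i}$ and $S=\sum_is_i$, and assume $\rho:=A(u+S)\le1/2$. Then, for each $i$,*
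$$
\mathbf Ee^{H_{iY_i}}\le5,\qquad\sum_{j\ne Y_i}\mathbf Ee^{-H_{ij}}\le6s_i(u+S). \tag{A.2}
$$
*Moreover, a maximum-weight matching omits $(i,Y_i)$ with probability at most $5s_i$, and gives row $i$ a wrong column with probability at most $6\rho$.*

*Proof.* Let $M$ be the set of true pairs. For a set of edges $\Gamma$, let $x(\Gamma)$ be the product of $x$ over $\Gamma$.

An *open path* from a vertex consists of zero or more steps, each a false edge followed by a true edge, and possibly one last false edge to an unused column. Summing over the choice of one step contributes at most $AS$ in expectation, and summing over the last edge contributes at most $Au$. By independence, the sum of $\mathbf Ex(\Gamma)$ over all open paths from a given vertex is at most
$$
\frac{1+Au}{1-AS}\le\frac1{1-\rho}\le2.
$$

First let $j=Y_i$. Let $M_1$ be optimal in the graph without the edge $ij$. Let $\Gamma$ be the union of the components of $M_1\triangle(M\setminus\{ij\})$ that contain row $i$ or column $j$. Then $M_1\triangle\Gamma$ is a matching that avoids both vertices, so $e^{H_{ij}}\le x(\Gamma)$.

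Both vertices have degree at most one in the symmetric difference. A false edge that enters a vertex covered by $M\setminus\{ij\}$ must be followed by the true edge at that vertex. Hence $\Gamma$ is either a pair of disjoint open paths from $i$ and $j$, or one path from $i$ to $j$ with $k\ge1$ true edges and $k+1$ false edges. It follows that
$$
\mathbf Ee^{H_{ij}}\le4+A\sum_{k\ge1}(AS)^k\le5.
$$

Now let $j\ne Y_i$. Let $M_2$ be optimal in the graph without row $i$ and column $j$. Let $\Gamma$ be the union of the components of $M_2\triangle M$ that contain these vertices. Then $M_2\triangle\Gamma$ is a matching that does not use the edge $ij$, so $e^{-H_{ij}}\le x(\Gamma)$.

If $j$ is unused, then $\Gamma$ is the true edge of $i$ followed by an open path, and $\mathbf Ee^{-H_{ij}}\le2s_i$. If $j=Y_{i'}$, then $\Gamma$ is either two disjoint paths of this kind, or one path that begins and ends with the true edges of $i$ and $i'$. In that case
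$$
\mathbf Ee^{-H_{ij}}\le4s_is_{i'}+s_is_{i'}A\sum_{k\ge0}(AS)^k\le6s_is_{i'}.
$$
Summing over $j$ proves (A.2).

Finally, $H_{ij}$ is independent of $\omega_{ij}$. A true pair is omitted only if $\omega_{ij}\le H_{ij}$, which has probability at most $\mathbf Ee^{H_{ij}-\omega_{ij}}\le5s_i$. A false pair is included only if $\omega_{ij}\ge H_{ij}$ and $\omega_{ij}>0$, which has probability at most $A\,\mathbf Ee^{-H_{ij}}$. The sum of these over $j$ is at most $6\rho s_i\le6\rho$. ∎

**Lemma 2.** *If $L\le\Lambda$, then $\mathbf P(\Lambda+O\le xK)\le2/\log(1/x)$ for $0<x<1$.*

*Proof.* We may assume $\Lambda<K$. The entropy of $Y$ is $\log\big(K!/(K-n)!\big)\ge n\log(K/e)$. The mutual information between $Y$ and $W$ is at most the mean divergence of the law of $W$ given $Y$ from $Q^{\otimes nK}$, which equals $nE_P\log L$. By (1) and subadditivity of conditional entropy,
$$
\mathbf E\log\frac{L_{1Y_1}+O}{L_{1Y_1}}=\mathrm{Ent}(Y_1\mid W)\ge\log(K/e)-E_P\log L.
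$$
The last term is finite, so $Z=(\Lambda+O)/K$ satisfies $\mathbf E\log Z\ge-1$.

Taking $g=1$ in (A.1) gives $\mathbf EO\le K-1$. Since $\log_+Z\le O/K$, we have $\mathbf E\log_+Z\le1$, and hence $\mathbf E\log_+(1/Z)\le2$. Markov's inequality completes the proof. ∎

For the third lemma, fix $t>0$ and an integer $r\ge1$. Write $b=b(t)$, $w=1\wedge(t/L)$ and $dP_t=w\,dP/b$. Given $(Y,W)$, mark each true pair independently with probability $w(W_{iY_i})$, and mark every unused column. Give each marked pair and each unused column an independent uniform color in $[r]$. Let $\mathcal R_k$ and $\mathcal C_k$ be the rows and columns of color $k$. Let $G_k$ consist of these two sets and the labels of all rows outside $\mathcal R_k$.

**Lemma 3.** *Given $G_k$, the labels of $\mathcal R_k$ and the entries in $\mathcal R_k\times\mathcal C_k$ follow the model of Section 1.1 with sizes $|\mathcal R_k|,|\mathcal C_k|$ and laws $P_t,Q$, independently of the other entries. The likelihood ratio of this model is at most $t/b$.*

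*Proof.* With respect to counting measure and $Q^{\otimes nK}$, the joint density of $(Y,W,\mathcal R_k,\mathcal C_k)$ on compatible values is
$$
\prod_{i\in\mathcal R_k}(Lw)(W_{iY_i})\prod_{i\notin\mathcal R_k}\big(L(1-w/r)\big)(W_{iY_i})
$$
times a factor that depends only on $|\mathcal R_k|$ and $|\mathcal C_k|$. Given $G_k$, the second product involves only known labels and entries outside the block. The first is proportional to the likelihood of the stated model, and $dP_t/dQ=(L\wedge t)/b$. ∎

### A.1 Proof of Theorem 1

*(i)* Write $B=B(t)$ and take $\omega_{ij}=\frac12\log_+(L_{ij}/t)$. In Lemma 1 we have $s_i=B$. We may take $A=B/t$, because
$$
E_Q\big[\sqrt{L/t};\ L>t\big]=t^{-1}E_P\big[\sqrt{t/L};\ L>t\big]\le B/t.
$$
Then $\rho=F(B)/t\le1/2$ and $A^2\le F(B)/(nt^2)\le1$. Put $H=H_{1Y_1}$. By (A.1) and (A.2),
$$
\mathbf E[Oe^{-H}]\le\sum_j\mathbf E[e^{-H_{1j}};\ Y_1\ne j]\le6F(B).
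$$
The Cauchy–Schwarz inequality gives $(\mathbf E\sqrt O)^2\le\mathbf E[Oe^{-H}]\,\mathbf Ee^H\le30F(B)$.

*(ii)* Fix $(i,j)$ and write $\mathbf P_1=\mathbf P(\cdot\mid Y_i=j)$. Use the coloring of Lemma 3. Let $O^{(k)}$ be the odds (1) of the pair $(i,j)$, computed in the block $(\mathcal R_k\cup\{i\})\times(\mathcal C_k\cup\{j\})$ with laws $P_t,Q$. Put $\bar O=(b/r^2)\sum_kO^{(k)}$.

We first compare $O_{ij}$ with $\bar O$. For $z>0$ let $E=\{O_{ij}\le z\}$, and let $\mathcal A_k=\{i\in\mathcal R_k,\ j\in\mathcal C_k\}$. By Lemma 3, on $\mathcal A_k$ the variable $O^{(k)}$ equals the odds against $Y_i=j$ given $(G_k,W^{-ij})$. The equality case of (A.1), followed by its conditional version, gives
$$
z\,\mathbf P(E,\ Y_i=j)\ge\mathbf P(E,\ Y_i\ne j)\ge\mathbf E\big[O^{(k)};\ E,\ \mathcal A_k,\ Y_i=j\big].
$$
Under $\mathbf P_1$, the event $\mathcal A_k$ says that the pair $(i,j)$ has color $k$. It has probability $b/r$ and is independent of $(O^{(k)},W^{-ij})$. Averaging over $k$ yields $z\mathbf P_1(E)\ge\mathbf E_1[\bar O;E]$. Hence $\mathbf P_1(E,\ \bar O\ge2z)\le\mathbf P_1(E)/2$, and so
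$$
\mathbf P_1(O_{ij}\le z)\le2\,\mathbf P_1(\bar O<2z). \tag{A.3}
$$

Next we bound the sizes of the blocks. Let $N=u+nb$. The hypothesis and $b\le t$ give $N\ge C_0rt/b\ge C_0r$. Call color $k$ *large* if $|\mathcal C_k\cup\{j\}|>N/(4r)$.

Fix a set of $\lceil r/2\rceil$ colors. Given $Y$, the number of columns other than $j$ with these colors is a sum of independent Bernoulli variables. Its mean is at least $\lceil r/2\rceil N/(2r)\ge N/4$. If none of these colors is large, the sum is at most half its mean, which has probability at most $e^{-N/32}$. Thus at least $r/2$ colors are large, except with probability $2^re^{-N/32}\le e^{-r}$.

Now condition on $Y$ and on all marks and colors other than those of $(i,j)$. The $r$ blocks share only the entry $(i,j)$, which the $O^{(k)}$ do not use. These variables are therefore independent, and each has the law of $O$ in its own block model. Apply Lemma 2 with $\Lambda=t/b$ and $x=e^{-16}$. With probability at least $7/8$, a large color satisfies
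$$
O^{(k)}>\frac{xN}{4r}-\frac tb\ge\frac{3N}{C_0r}.
$$
All large colors fail with probability at most $8^{-r/2}\le e^{-r}$. If one succeeds, then $\bar O>2F(b)/(C_0r^3)$. Taking $z=F(b)/(C_0r^3)$ in (A.3) completes the proof. ∎

### A.2 Proof of Corollary 1

By Fubini's theorem,
$$
B(t)=\frac12\int_1^\infty P(L\le xt)\,x^{-3/2}\,dx. \tag{A.4}
$$
Let $t=T_+$ and $\epsilon=\log^{-12}n$. For $x>1$ we have $P(L\le xt)\le b(xt)\le\sqrt{\epsilon xt/n}$. Use this bound for $x\le n^3$ and the bound one beyond. For large $n$ we have $\epsilon t/n\ge n^{-3}$, so $B(t)\le3\sqrt{\epsilon t/n}\,\log n$. That is,
$$
F(B(T_+))\le9T_+/\log^{10}n. \tag{A.5}
$$
Theorem 1(i) and Markov's inequality give $\mathbf P(O>T_+)\to0$.

The lower bound is trivial if $T_-=0$. Otherwise $F(b(T_-))\ge T_-\log^{12}n$ by continuity of $b$. Theorem 1(ii) with $r=\lceil\log n\rceil$ then gives $\mathbf P(O<T_-)\to0$. ∎

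### A.3 Proof of Theorem 2

*(i)* Lemma 1 applies as in Section A.1. Given $L_{iY_i}$, the true pair is missed with probability at most $1\wedge5\sqrt{\lambda/L_{iY_i}}$, by (A.2) and Markov's inequality. This proves the first two bounds. For a false pair,
$$
\mathbf 1\{L_{ij}>\lambda e^{2H_{ij}}\}\le\sqrt{L_{ij}/\lambda}\;\mathbf 1\{L_{ij}>\lambda\}\;e^{-H_{ij}}.
$$
Independence and (A.2) give
$$
\mathrm{err}\le\frac{6F(B(t))}{\lambda}\,E_P\big[\sqrt{\lambda/L};\ L>\lambda\big],
$$
which implies the third bound.

*(ii)* Conditioning on $(W,\hat Y)$ and using (1), we get
$$
\mathbf P(\hat Y_i\notin\{0,Y_i\})\ge\mathbf E\big[O_{iY_i}/L_{iY_i};\ \hat Y_i=Y_i\big].
$$
Consequently,
$$
\mathrm{miss}+\frac\lambda t\,\mathrm{err}\ge\mathbf E\Big[1\wedge\frac{\lambda O}{tL_{1Y_1}}\Big]\ge\mathbf P(O>t)\,b(\lambda).
$$
By Theorem 1(ii), $\mathbf P(O>t)\ge1-4e^{-r}$. ∎

### A.4 Proof of Theorem 3

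Write $b=b(t)$, $N=u+nb$ and $\eta=2C_0r^3t/F(b)$. We may assume $\eta\le1$, so that $N\ge2C_0r^3t/b\ge2C_0r^3$. Apply Lemma 3 with a single color, and denote the block by $\mathcal R\times\mathcal C$ and the revealed information by $G$. We have $|\mathcal C|\ge N/2$ except with probability $e^{-N/8}\le1/n$.

On this event, apply Theorem 1(ii) to the block at level $t/b$, with $r=\lceil2\log n\rceil$. The block's likelihood ratio is at most $t/b$. At this level its function $b$ therefore equals one, and its value of $F$ equals $|\mathcal C|$. By a union bound, all true pairs in the block have odds above $N/(2C_0r^3)$, except with probability $4ne^{-r}\le4/n$. By (1), outside an event of probability $5/n$, every true pair in the block has posterior probability at most $\eta$ given $(G,W)$.

Let $i_*$ be the first row of $\mathcal R$ on which the classifier decides, if there is one. The pair $(i_*,\hat Y_{i_*})$ is a function of $(G,W)$ and the classifier's own randomization. The probability that it is true and has posterior probability at most $\eta$ is at most $\eta$. Hence
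$$
\mathbf P(i_*\text{ exists and }\hat Y_{i_*}=Y_{i_*})\le\eta+5/n.
$$

Given $(Y,W,\hat Y)$, the rows enter $\mathcal R$ independently with probabilities $1\wedge(t/L_{iY_i})$. On the event in the theorem, $i_*$ thus exists with conditional probability at least $1-e^{-1}>1/2$, and its decision is correct. That event therefore has probability at most $2\eta+10/n$. ∎

### A.5 Proof of Theorem 4

Condition on $Y$ and on the $p$-values of the true pairs. At step $k$, the quantities of Lemma 1 are the constants
$$
s_i=1\wedge\frac{p_{iY_i}\vee K^{-4}}{q_k},\qquad S_k=\sum_is_i.
$$
On a false pair, $x_{ij}$ is a nonincreasing function of $p_{ij}$. For $q_k\le1$, comparison with the uniform law gives $\mathbf Ex_{ij}\le q_k(1+4\log K)\le q_k\ell$.

Let $k_*$ be the first $k$ with $q_k(u+1+S_k)>2\kappa$. If $k_*=0$, the algorithm stops at once, since $\hat S_0=S_0=n$. Otherwise, $q_k(u+1+S_k)$ at most doubles at each step, so it is at most $4\kappa$ for all $k\le k_*$. In particular $q_{k_*}\le1$, and there are at most $\ell$ such steps. Lemma 1 applies to each of them with $A=q_k\ell$ and $\rho\le4\kappa\ell$.

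A row that is unmatched or correctly matched contributes at least $s_i$ to $\hat S_k$. Thus
$$
\hat S_k\ge S_k-\sum_is_i\mathbf 1\{\hat M_k\text{ gives row }i\text{ a wrong column}\}.
$$
The last sum has mean at most $6\rho S_k$, so $\mathbf P(\hat S_k<S_k/2)\le48\kappa\ell$. Outside an event of probability $48\kappa\ell^2\le\alpha/2$, we therefore have $\hat S_k\ge S_k/2$ for all $k\le k_*$.

In that case the algorithm stops by step $k_*$. Every pair declared at a step $k<k_*$ then satisfies
$$
p_{ij}e^{H_{ij}}\le\zeta_k:=\frac\alpha{12\,\ell\,S_k(u+S_k)}.
$$
The number $\zeta_k$ is a constant, and $H_{ij}$ is independent of $p_{ij}$. By (A.2), the expected number of false pairs satisfying this inequality is at most $6\zeta_kS_k(u+S_k)=\alpha/(2\ell)$. Summing over $k<k_*$ contributes the remaining $\alpha/2$. ∎

### A.6 Proof of Theorem 5

Let $p$ be the $p$-value of a comparison with likelihood ratio $L$. For $x\ge\lambda$ we have
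$$
xQ(L\ge x)\le b(x)\le B(x)\le\sqrt{x/\lambda}\,B(\lambda).
$$
Hence, for every $\lambda>0$,
$$
p\le\frac1L\qquad\text{and}\qquad1\wedge\frac{p\lambda}{B(\lambda)}\le1\wedge\sqrt{\lambda/L}. \tag{A.6}
$$

Write $B=B(t)$ and $\rho_0=F(B)/t=o(\ell^{-8})$. Since $nt\ge1$, we have $B/t\le\sqrt{\rho_0}$. Let $q=(B/t)\vee K^{-2}$, and let $k$ be the step with $q\le q_k<2q$.

We now condition only on $Y$, so the value of $S$ in Lemma 1 is $\bar S_k=\mathbf ES_k$. By (A.6) with $\lambda=t$, we have $\bar S_k\le nB+1/K$. For large $n$ this gives
$$
\sigma:=q_k(u+1+\bar S_k)\le2\rho_0+4\sqrt{\rho_0}+4/K=o(\ell^{-4}),\qquad
\bar S_k(u+\bar S_k)\le nF(B)+3\le4nt.
$$

The quantity $q_{k'}(u+1+\bar S_{k'})$ is nondecreasing in $k'$, so Lemma 1 applies at every step $k'\le k$. A correctly matched row contributes $x_{iY_i}$ to $\hat S_{k'}$, and any other row contributes at most one. Hence $\mathbf E\hat S_{k'}\le6\bar S_{k'}$. By Markov's inequality, the algorithm stops at or before step $k$ with probability at most $6\ell\sigma/\kappa=o(1)$.

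Also, $\hat S_k\le\ell\bar S_k$ with probability at least $1-6/\ell$. On this event the cutoff used at step $k$ is at least
$$
\frac{\alpha}{192\,\ell^3nt}\ge\frac1{nt\log^5K}
$$
for large $n$. Take $V_i=e^{H_{iY_i}}$, computed with the weights of step $k$. These variables have the stated properties by Lemma 1. By Theorem 4, with probability tending to one no false pair is declared, so every declared true pair becomes a decision. ∎

### A.7 Proof of Theorem 6

By (A.5), Theorem 5 applies with $t=T_+$. By (A.6), a row with $L_{iY_i}>nT_+\log^6n$ meets the condition of that theorem unless $V_i>\log n$. The latter has probability at most $5/\log n$. Markov's inequality and the law of large numbers give the first claim.

The second claim is trivial if $T_-=0$. Otherwise apply (3) with $t=T_-$ and $\lambda=nT_-/\log n$. With probability tending to one, the number of decisions is at most $n/\log n+\#\{i:L_{iY_i}>\lambda\}$. ∎

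### A.8 Proof of Theorem 7

We first estimate $b$ and $B$. By monotonicity in $z$ and continuity of $I$, the bound $P(L\le n^z)\le n^{-I(z\wedge D)+o(1)}$ is uniform in $z\ge y_0$. The function $I(z\wedge D)+z/2$ is increasing on this range. Hence (A.4) and $P(L\le t)\le b(t)\le B(t)$ give
$$
b(n^y)=n^{-I(y)+o(1)},\qquad B(n^y)=n^{-I(y)+o(1)}\qquad(y_0\le y<D). \tag{A.7}
$$
Since $b(t)\le t$, we have $y+I(y)\ge0$ on this range. In particular, $\tau>-1$ by (4).

For small $\epsilon>0$, put $t_\pm=n^{\tau\pm\epsilon}$. By (A.7) and the definition of $h$, the ratio $F(B(t_+))/t_+$ tends to zero polynomially, and $F(b(t_-))/t_-$ tends to infinity polynomially. For the second statement, note that the second term of $h$ can be negative only if $\nu>0$, in which case $u=n^{\nu+o(1)}$.

Theorems 2(i) and 5 therefore apply at $t_+$. Theorem 2(ii), with $r=\lceil\log^2n\rceil$, and the bound (3) apply at $t_-$. Below, $\lambda=n^z$, and $\epsilon$ is chosen small after $z$ is fixed.

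*(i)* Use $\hat Y^{t_+,t_+}$ and replace its indecisions by arbitrary labels. The resulting error is at most $5B(t_+)\le\delta$.

*(ii)* For $z\in(y,D)$, the rule $\hat Y^{t_+,\lambda}$ has
$$
\gamma\le n^{-I(z)+o(1)},\qquad\mathrm{err}\le n^{\tau+\epsilon-z-I(z)+o(1)}=o(\delta).
$$
For $z\in(\tau,y)$, any classifier with $\mathrm{err}\le\delta$ has
$$
\gamma\ge n^{-I(z)+o(1)}-2n^{z-\tau+\epsilon-a}=n^{-I(z)+o(1)},
$$
because $z+I(z)<\tau+a$. Let $z\to y$ in both bounds.

*(iii)* For $z\in\mathcal J$ with $z>\tau+a$, the same rule has
$$
1-\gamma\ge n^{-I(z)+o(1)},\qquad\mathrm{err}\le n^{\tau+\epsilon-z-I(z)+o(1)}\le\delta(1-\gamma).
$$
For $z\in(D,\tau+a)$, Theorem 2(ii) shows that every classifier satisfies
$$
1-\gamma-(1+\lambda/t_-)\,\mathrm{err}\le P(L>\lambda)+4e^{-r}=n^{-I(z)+o(1)}.
$$
If $\mathrm{err}\le\delta(1-\gamma)$, the left side is at least $(1-o(1))(1-\gamma)$. Let $z\to\tau+a$.

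*(iv)* Here $y_1\in(\tau,D)$. For $z\in(y_1,D)$ we have $B(\lambda)/\lambda\le1/(nt_+\log^5K)$ for large $n$. By (A.6), a row fails the condition of Theorem 5 with probability at most $5B(\lambda)$. Algorithm 1 thus makes at most $n^{1-I(z)+o_{\mathbf P}(1)}$ indecisions.

For $z\in(\tau,y_1)$ we have $I(z)<1$, so the number of rows with $L_{iY_i}\le\lambda$ is $n^{1-I(z)+o_{\mathbf P}(1)}$. By (3), an error-free classifier decides fewer than $n^{z-\tau+\epsilon}$ of them. This is a vanishing fraction, because $z+I(z)<1+\tau$. Let $z\to y_1$.

*(v)* For $z\in\mathcal J$ with $z>D$, the bound (3) limits the number of decisions to
$$
n^{z-\tau+\epsilon}+n^{1-I(z)+o_{\mathbf P}(1)}.
$$
Taking $z$ slightly above $D$ gives $o_{\mathbf P}(n)$. Taking $z=y_1$ gives the stated upper bound.

For the lower bound, take $z>y_1$ with $I(z)<1$. There are $n^{1-I(z)+o_{\mathbf P}(1)}$ rows with $L_{iY_i}>\lambda$. Each of them has
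$$
p_{iY_i}\le Q(L>\lambda)\le P(L>\lambda)/\lambda=n^{-z-I(z)+o(1)}.
$$
Since $z+I(z)>1+\tau$, such a row fails the condition of Theorem 5 with conditional probability $o(1)$. By Markov's inequality, at least half of these rows are decided with probability tending to one. Let $z\to y_1$. ∎

### A.9 Proof of Theorem 8

Under $P$, $\log L\sim N(D\log n,\,2D\log n)$. Condition (LD) therefore holds with $\mathcal J=\mathbb R$, $y_0=0$ and $I(y)=(y-D)^2/(4D)$. Thus
$$
y+2I(y)=\frac{y^2+D^2}{2D},\qquad y+I(y)=\frac{(y+D)^2}{4D}. \tag{A.8}
$$
For $K=n$ and $1<D<2$, condition (4) holds with $\tau=\sqrt{D(2-D)}$ and $I(\tau)=(1-\tau)/2$. If $y>0$ and $y+I(y)=s$, then $I(y)=(\sqrt D-\sqrt s)^2$. Also, $\tau^2=1-(D-1)^2$, so $D>1+\tau$ if and only if $D>1+1/\sqrt2$. Parts (i) and (ii) now follow from Theorem 7.

For (iii), let $D_n=\mu^2/(2\log n)$ and $\tau_n=\sqrt{D_n(2-D_n)}$, and let $I_n$ be the corresponding rate function. For $0\le y\le D_n$ and some constant $c>0$,
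$$
\frac{c\,n^{-I_n(y)}}{\sqrt{\log n}}\le b(n^y)\le n^{-I_n(y)}.
$$
The left inequality is the Gaussian tail bound for $P(L\le n^y)$. The right one follows from $1\wedge v\le v^s$ with $s=(D_n-y)/(2D_n)$.

On this range, $nb(n^y)^2/n^y$ is therefore within a factor $O(\log n)$ of $n^{(\tau_n^2-y^2)/(2D_n)}$. For $y>D_n$ it is at most $n^{1-D_n}$. Since $\tau_n\to1/\sqrt2$, it follows that
$$
\log T_\pm=\tau_n\log n+O(\log\log n).
$$
Both probabilities in Theorem 6 thus equal
$$
\Phi\Big(\frac{(D_n-1-\tau_n)\log n}{\mu}\Big)+o(1).
$$
At $D=1+1/\sqrt2$, the function $D-1-\sqrt{D(2-D)}$ vanishes and has derivative $2$. Moreover, $(D_n-1-1/\sqrt2)(\log n)/\mu\to x$. The argument of $\Phi$ therefore tends to $2x$. ∎

### A.10 Proof of Corollary 2

Let $D>1$. By (A.8), $h(D-1)$ has the sign of
$$
(2D^2-4D+1)\wedge\big(4D^2-4(1+\nu)D+1\big),
$$
which is the sign of $D-D^*$.

If $D>D^*$, choose $y\in(0,D-1)$ with $h(y)>0$. The estimate (A.7) uses only (LD), so Theorem 5 applies with $t=n^y$. Since $P(L>nt\log^6K)\to1$, the argument of Section A.7 gives $o_{\mathbf P}(n)$ indecisions.

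Next, note that $D^*>1\vee\nu$. If $1\vee\nu<D<D^*$, then $h(D-1)<0<h(D)$. Hence $\tau\in(D-1,D)$ and $I(\tau)<1/(4D)<1$, so Theorem 7(v) applies.

Finally, for $0<\theta<1$ and independent standard normal $Z_{ij}$, replacing $W_{ij}$ by $\theta W_{ij}+\sqrt{1-\theta^2}\,Z_{ij}$ changes $\mu$ to $\theta\mu$. The impossibility therefore extends to every smaller $D>0$. ∎
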